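# The Worst-Case Risk of Low-Norm Interpolation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Sutherland and Srebro conjectured that all interpolators of norm at most $B$, on data of norm at most $R$, have risk at most $B^2R^2/n+o(1)$. The conjecture is known for Gaussian data. We determine what is true when nothing is assumed about the covariates beyond the bound on their norm. If $B^2R^2/n=\alpha^2\sigma^2$, where $\sigma^2$ is the Bayes risk and $\alpha\ge1$, then the worst-case risk is
$$\sigma^2+(1+o(1))(\alpha^2-1)\,\sigma^2\ln n+o(1).$$
So the conjecture holds for every covariate distribution at $\alpha=1$, where it proves consistency, and fails for every fixed $\alpha>1$. The upper bound extends to every strongly convex regularizer. We use it to show that basis pursuit is consistent on noisy data for any sufficiently large centered orthonormal system of signs, including the Walsh system. We also prove a distribution-free optimistic rate with exact leading constants.

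## 1 Introduction

Predictors that fit noisy labels exactly can have nearly optimal risk [3], and it has been disputed whether uniform convergence can account for this [2]. Zhou, Sutherland and Srebro [1] proposed asking for uniformity only over the *interpolators* in a norm ball. In a Gaussian model with "junk" features, they showed that the worst interpolator with at most $\alpha$ times the minimal norm has limiting risk $\alpha^2\sigma^2$. They conjectured that this reflects a general inequality for data with $\|x\|_2\le R$:
$$\sup_{\|w\|_2\le B,\ L_S(w)=0}L_{\mathcal D}(w)\le\frac{B^2R^2}{n}+o_P(1).\tag{$\star$}$$

The coefficient one matters. Fitting the noise forces $B^2R^2/n\ge\sigma^2-o_P(1)$, so a bound with a larger coefficient cannot prove consistency. The general-purpose bound of Srebro, Sridharan and Tewari [4] has a coefficient of order $\log^3n$. Bounds with coefficient one have since been proved for Gaussian covariates [5, 6, 7]. But much of the appeal of uniform convergence is that it needs to know little about the distribution. Does it explain interpolation learning in that stronger sense?

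We show that it does, and we find the exact distribution-free replacement for $(\star)$ (Theorem 4.1):
$$\sup_{\|w\|_2\le B,\ L_S(w)=0}L_{\mathcal D}(w)\le\sigma^2+(1+o(1))\Big(\frac{B^2R^2}{n}-\sigma^2\Big)_+\ln n+o_P(1).\tag{$\star\star$}$$
The part of the norm needed to fit the noise is charged with coefficient one. The rest is charged with coefficient $\ln n$, which cannot be reduced (Proposition 3.2). We make no independence, small-ball, moment-equivalence or spectral assumption on the covariates, and the noise may be non-Gaussian and heteroscedastic. The bound holds for other norms with $B^2R^2$ replaced by the constant from the analysis of mirror descent.

The logarithm changes what "approximately minimal norm" should mean. In general, the relative tolerance is $o(1/\ln n)$ rather than $o(1)$. This is visible in a natural problem. On the Boolean cube, the interpolator with the smallest Fourier $\ell_1$ norm is consistent, while interpolators with $1.01$ times that norm can have diverging risk (Theorem 4.5).

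## 2 Problem setting

We observe a sample $S=((x_i,y_i))_{i\le n}\sim\mathcal D^n$ in $\mathbb R^p\times\mathbb R$. Write $P$ for expectation over a fresh example and $P_S$ for the sample average. Unless another loss is specified,
$$L_{\mathcal D}(w)=P(\langle w,x\rangle-y)^2,\qquad L_S(w)=P_S(\langle w,x\rangle-y)^2.$$
An *interpolator* is a predictor with $L_S(w)=0$.

**Definition 2.1.** A compact, convex, symmetric set $\mathcal W\subset\mathbb R^p$ has *budget* $M>0$ on $\mathcal X\subset\mathbb R^p$ if there is an even, lower semicontinuous $\Phi:\mathcal W\to[0,M]$ such that $w\mapsto\Phi(w)-\langle w,x\rangle^2$ is convex for every $x\in\mathcal X$.

This is the usual strong convexity hypothesis of online learning [19]. The standard examples are checked in Appendix A:

| $\mathcal W$ | $\mathcal X$ | $M$ |
|---|---|---|
| $\ell_2$ ball of radius $B$ | $\ell_2$ ball of radius $R$ | $B^2R^2$ |
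| $\ell_q$ ball of radius $B$, $1<q\le2$ | dual ball of radius $R$ | $B^2R^2/(q-1)$ |
| $\ell_1$ ball of radius $B$ | $[-1,1]^p$ | $2B^2\ln(2p)$ |

We use two settings.

**A.** The class $\mathcal W$ has budget $M$ on $\mathcal X$, and $x\in\mathcal X$ almost surely.

**B.** In Setting A, write $y=f^*(x)+\xi$ with $f^*(x)=\mathbb E[y\mid x]$. Assume $\mathbb Ef^*(x)^4\le1$ and $\mathbb E[e^{\lambda\xi}\mid x]\le e^{\lambda^2/2}$ for all $\lambda$. The Bayes risk and the *spare budget per example* are
$$\sigma^2=\mathbb E\xi^2\le1,\qquad\gamma=(M/n-\sigma^2)_+.$$

The constants in Setting B only fix the scale of the labels. The function $f^*$ need not be linear, and everything may depend on $n$.

For $\theta\in\mathbb R^p$, let $g_\theta$ minimize $\Phi(w)-2\langle\theta,w\rangle$ over $\mathcal W$, with $g_0=0$. Let $\Delta_\theta(w)$ be the suboptimality of $w$ for this objective. The following facts are classical [18, 19].

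**Lemma 2.2.** *In Setting A, for $w\in\mathcal W$, $x\in\mathcal X$ and $a\in\mathbb R$:*

*(i) $\Delta_0(w)\le M$ and $\Delta_\theta(w)\ge\langle w-g_\theta,x\rangle^2$. In particular, $\langle w,x\rangle^2\le M$.*

*(ii) $\Delta_{\theta+ax}(w)\le\Delta_\theta(w)-2a\langle w-g_\theta,x\rangle+a^2$.*

*(iii) If $(w_k)$ is a $\mathcal W$-valued martingale and $(u_k)$ is a predictable sequence in $\mathcal X$, then $\sum_k\mathbb E\langle w_k-w_{k-1},u_k\rangle^2\le M$.*

Suppose $|\langle w-g_\theta,x\rangle|\ge s$. A *correction of size $s$ at $x$* replaces $\theta$ by $\theta\pm sx$, with the sign of $\langle w-g_\theta,x\rangle$. By (ii), it lowers $\Delta_\theta(w)$ by at least $s^2$. We think of $\Delta_\theta(w)$ as the unspent budget. An interpolator must keep about $n\sigma^2$ of it for the noise.

**Lemma 2.3.** *In Setting B, condition on $x_1,\dots,x_n$ and fix $\theta$. There is a function $G_\theta$ of the labels with $\mathbb Ee^{G_\theta}\le1$ such that every interpolator $w\in\mathcal W$ satisfies*
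$$\Delta_\theta(w)\ge\sum_{i\le n}\xi_i^2-2G_\theta.$$

**Relationship to previous work.** Koehler et al. [5] proved $(\star)$, and versions for other norms, using Gaussian comparison. The method also gives sharp optimistic rates [6, 7], but its conclusions can fail for other distributions [7, 8]. Recent analyses of non-Euclidean norms and non-Gaussian designs [10, 11, 12] study the minimal-norm interpolator under regularity assumptions on the design. Bartlett and Long [17] showed that broadly valid bounds depending only on the learned model and the sample size must sometimes be loose. There is no conflict with $(\star\star)$, which also depends on $\sigma^2$.

Among distribution-free results, a single logarithm is familiar from matrix Chernoff bounds in the noiseless Euclidean case [16]. For $\ell_1$ balls and bounded orthonormal systems, Burstein, Iosevich and Krause [13, 14] obtained a single logarithm by charging online corrections at all scales to one potential, improving on Haviv and Regev [15]. Our proof of Theorem 3.1 uses that accounting. In these bounds the logarithm multiplies the whole budget, so they diverge for interpolators of noisy data.

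## 3 Uniform convergence over the whole class

We first ask what can be proved without using the noise.

**Theorem 3.1.** *In Setting A, consider any loss $\ell\ge0$ such that $\sqrt{\ell(\cdot,y)}$ is $1$-Lipschitz and, almost surely, $\ell(\langle w,x\rangle,y)\le b^2$ for all $w\in\mathcal W$. For all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\sqrt{L_{\mathcal D}(w)}\le(1+\varepsilon)\left(\sqrt{L_S(w)}+\sqrt{\frac{M\ln n}{n}}\right)+C_\varepsilon\sqrt{\frac{M+b^2\ln(2/\delta)}{n}},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof sketch.* Hide the sample in a larger one. For thresholds $t$ from large to small, we describe the set where $\sqrt\ell>t$ by a list of corrections, as in sample compression [20].

The exact constant comes from using two kinds of corrections. The first kind locates a point whose large loss the current approximation has almost entirely missed. It takes about $\ln n$ nats to describe and spends almost $t^2$ of the budget. The second kind refines the approximation on the points already located. It spends only $\varepsilon^2t^2$, but we use it only when a constant fraction of those points would serve, so it takes $O_\varepsilon(1)$ nats. Weighted by $t^2$, the description lengths sum to $(1+O(\varepsilon))M\ln n+O_\varepsilon(M+b^2)$. ∎

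Full proofs of this and all later results are in the appendix. The next example adds noise to the standard coupon collector obstruction.

**Proposition 3.2.** *Fix $a\in[0,1]$ and a sequence $\gamma_n\ge n^{-1/4}$. There are distributions as in Setting B, with $\|x\|_2=1$ and Bayes risk $\sigma^2\to a^2$, such that the minimal-norm interpolator has squared norm $n\sigma^2+O_P(\sqrt n)$ and is consistent, but*
$$\sup_{\|w\|_2^2\le n(\sigma^2+\gamma_n),\ L_S(w)=0}L_{\mathcal D}(w)\ge\sigma^2+(1-o_P(1))\,\gamma_n\ln n.$$

Taking $a=0$ shows that the coefficient $\ln n$ in Theorem 3.1 is exact. The coefficient of $\sqrt{L_S}$ is exact already for $\mathcal W=\{0\}$. Taking $a>0$ and $\gamma_n=(\alpha^2-1)\sigma^2$ refutes the distribution-free form of $(\star)$ for every fixed $\alpha>1$.

## 4 Uniform convergence for interpolators of noisy data

For an interpolator of noisy data, Theorem 3.1 gives nothing better than $\sigma^2\ln n$. In Proposition 3.2, however, only the spare budget does harm. Our main result is that this is always so.

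**Theorem 4.1.** *For all $\varepsilon,\delta\in(0,1)$ there is $n_0=n_0(\varepsilon,\delta)$ such that, in Setting B with $n\ge n_0$, with probability at least $1-\delta$ every interpolator $w\in\mathcal W$ satisfies*
$$L_{\mathcal D}(w)\le\sigma^2+(1+\varepsilon)\,\gamma\ln n+\varepsilon.$$

The threshold $n_0$ does not depend on the distribution, the dimension or the class. In particular, $\gamma=o(1/\ln n)$ makes all interpolators in $\mathcal W$ consistent. By Proposition 3.2, no weaker condition on $\gamma$ does so in general.

The proof treats large and moderate errors by different arguments.

**Proposition 4.2 (large predictions).** *For all $\varepsilon,\delta\in(0,1)$ there are $T$ and $n_0$ such that, in Setting B with $n\ge n_0$, with probability at least $1-\delta$ every interpolator $w\in\mathcal W$ satisfies*
$$P\big(\langle w,x\rangle^2-T^2\big)_+\le(1+\varepsilon)\gamma\ln n+\varepsilon.$$

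*Proof sketch.* Run the description from Theorem 3.1, stopping at scale $T$. At these scales, each correction spends much more budget than it conveys information about the labels. By Lemma 2.3, the noise still costs about $n\sigma^2$ afterwards. So the corrections can have spent only about $n\gamma$. ∎

**Proposition 4.3 (moderate errors).** *For all $T\ge1$ and $\varepsilon,\delta\in(0,1)$ there are $C$ and $n_0$ such that, in Setting B with $n\ge n_0$, with probability at least $1-\delta$ every interpolator $w\in\mathcal W$ satisfies*
$$P\min\{(\langle w,x\rangle-y)^2,T^2\}\le\sigma^2+C\gamma+\varepsilon.$$

*Proof sketch.* Let $w$ be a bad interpolator, chosen as a function of the sample. Shuffle $m$ fresh examples into the sample, with $m/n$ a small constant. We follow the conditional mean of $w$ as information is revealed, and apply Lemma 2.2(iii).

Revealing all the labels spends at least about $(n-m)\sigma^2$. Next we reveal, one example at a time, whether it is fresh and what the rounded residual of $w$ is. The residuals carry $O(m)$ nats, whereas locating the fresh examples takes about $m\ln(n/m)$. So almost every fresh example comes as a surprise, and spends its whole squared residual. Writing $L$ for the truncated risk, we get roughly $M\ge(n-m)\sigma^2+mL$, that is, $L\le\sigma^2+\gamma n/m$. ∎

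Theorem 4.1 also covers predictors with nonzero training error, since they become interpolators when junk features are appended.

**Corollary 4.4.** *In Setting B, fix $\tau\ge0$. For $n\ge n_0(\varepsilon,\delta)$, with probability at least $1-\delta$, every $w\in\mathcal W$ with $L_S(w)\le\tau$ satisfies*
$$L_{\mathcal D}(w)-\sigma^2\le(1+\varepsilon)\Big[\big(\sqrt\tau+\sqrt{M/n}\big)^2-\sigma^2\Big]_+\ln n+\varepsilon.$$

The bracket has the form of the excess risk bound for Gaussian data in [6].

### 4.1 Basis pursuit with orthonormal signs

With Theorem 4.1, proving consistency reduces to exhibiting one interpolator of small enough norm. We illustrate this for $\ell_1$.

**C.** The covariate $x\in\{\pm1\}^p$ has $\mathbb Ex=0$ and $\mathbb Exx^{\mathsf T}=I_p$, where $\ln^3n\ll\ln p\ll n/\ln n$. The label is $y=\langle w^*,x\rangle+\xi$. The noise is independent of $x$ and has a fixed centered $1$-sub-Gaussian law with variance $\sigma^2>0$. The signal satisfies $\mathbb E\langle w^*,x\rangle^4\le1$ and $\|w^*\|_1=o\big(\sqrt{n/\ln p}\,/\ln n\big)$.

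The *Walsh system* is the case where $x$ lists the $p=2^d-1$ nonconstant parities of a uniform point of $\{\pm1\}^d$. Its span contains functions supported on tiny subspaces, so it satisfies no dimension-free small-ball or moment-equivalence condition.

**Theorem 4.5.** *In Setting C, let $\hat w$ be an interpolator of minimal $\ell_1$ norm.*

*(i) We have $\|\hat w\|_1=(1+o_P(1/\ln n))\,\sigma\sqrt{n/(2\ln p)}$. If $1\le\alpha_n=1+o(1/\ln n)$, then*
$$\sup_{\|w\|_1\le\alpha_n\|\hat w\|_1,\ L_S(w)=0}L_{\mathcal D}(w)\to\sigma^2\quad\text{in probability}.$$

*(ii) For the Walsh system with $n\ge d^{14}$, and any fixed $\alpha_n=\alpha>1$, this supremum is of order $\ln n$ with probability tending to one.*

*Proof sketch.* Weight each feature by its likelihood ratio under a product measure whose mean is proportional to the noise vector, as in soft covering [25]. Pairwise independence of the features is enough for this combination to reproduce the noise. Its budget is $n\sigma^2(1+o_P(1/\ln n))$, so Theorem 4.1 gives (i). For (ii), add a sparse kernel vector supplied by Błasiok et al. [23]. ∎

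For isotropic Gaussian features, consistency of basis pursuit is due to Wang, Donhauser and Yang [9]. They allow smaller $p$ and obtain sharp rates.

## 5 Discussion

Uniform convergence of interpolators can prove consistency with no model for the covariates. The coefficient one in $(\star)$ is the coefficient in the online mistake bound: noise consumes budget at exactly the rate at which it contributes risk. What does depend on the distribution is the harm that spare budget can do. Its coefficient is one in the Gaussian model of [1], and exactly $\ln n$ in the worst case.

The results have two limitations. First, our proof makes the error term in Theorem 4.1 decay very slowly, and we do not know its true order. Second, the theorem proves consistency only when interpolation is possible with budget close to $n\sigma^2$. That condition is sufficient for benign overfitting but not necessary, because the budget is a worst-case quantity over $\mathcal X$.

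## A Proofs for Section 2

**The examples.** For $\ell_q$, take $\Phi(w)=R^2\|w\|_q^2/(q-1)$, and use that $\frac12\|w\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [19].

For $\ell_1$, let $\Phi(w)$ be the minimum of $2B^2\,\mathrm{KL}(\mu\,\|\,\mathrm{uniform})$ over distributions $\mu$ on the $2p$ signed basis vectors $v$ with $B\,\mathbb E_\mu v=w$. In a direction $h$, the function $2\,\mathrm{KL}(\mu\,\|\,\mathrm{uniform})-(\mathbb E_\mu\langle v,x\rangle)^2$ has second derivative
$$2\sum_vh_v^2/\mu_v-2\Big(\sum_vh_v\langle v,x\rangle\Big)^2,$$
which is nonnegative by Cauchy–Schwarz. Partial minimization preserves convexity.

**Proof of Lemma 2.2.** (i) Since $\Phi$ is even and convex, $0$ minimizes it, and $\Delta_0\le M$. The function $F(u)=\Delta_\theta(u)-\langle u-g_\theta,x\rangle^2$ is convex and vanishes at $g_\theta$. For $0<\lambda\le1$,
$$\lambda F(w)\ge F\big(g_\theta+\lambda(w-g_\theta)\big)\ge-\lambda^2\langle w-g_\theta,x\rangle^2.$$
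Divide by $\lambda$ and let $\lambda\to0$.

(ii) By definition,
$$\Delta_{\theta+ax}(w)=\Delta_\theta(w)-2a\langle w-g_\theta,x\rangle+\max_{u\in\mathcal W}\big[2a\langle u-g_\theta,x\rangle-\Delta_\theta(u)\big].$$
By (i), the maximum is at most $a^2$.

(iii) Conditional Jensen for $\Phi-\langle\cdot,u_k\rangle^2$ gives $\mathbb E\Phi(w_k)-\mathbb E\Phi(w_{k-1})\ge\mathbb E\langle w_k-w_{k-1},u_k\rangle^2$. Sum over $k$. ∎

**Proof of Lemma 2.3.** Set $\theta_0=\theta$, $\hat y_i=\langle g_{\theta_{i-1}},x_i\rangle$ and $\theta_i=\theta_{i-1}+(y_i-\hat y_i)x_i$. For an interpolator, Lemma 2.2(ii) gives $\Delta_\theta(w)\ge\sum_i(y_i-\hat y_i)^2$. Define
$$G_\theta=\tfrac12\sum_i\big[\xi_i^2-(y_i-\hat y_i)^2\big]=\sum_i\big(\xi_ic_i-c_i^2/2\big),\qquad c_i=\hat y_i-f^*(x_i).$$
Each $c_i$ depends only on the covariates and the earlier labels. Sub-Gaussianity therefore gives $\mathbb Ee^{G_\theta}\le1$. ∎

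## B Proofs for Section 3

### B.1 Describing a predictor by corrections

We use a change of measure on an enlarged sample, in the style of [21]. Fix $\varepsilon\in(0,1/4]$, $\eta\in(0,1/2]$ and an integer $K\ge2$. Let $Z$ consist of $N=Kn$ independent examples, with average $P_Z$. Let $I\subset[N]$ be an independent uniform $n$-subset, and let $S$ consist of the examples indexed by $I$.

Let $r(u,y)\in[0,b]$ be $1$-Lipschitz in $u$. Put $t_j=b(1+\varepsilon)^{-j}$ and $\omega_j=t_j^2-t_{j+1}^2$. Fix $J\ge0$ and $q_0,\dots,q_J\in[1/N,1]$. The function $h(u)=\sum_{j=0}^J\omega_j\mathbf 1\{u>t_j\}$ satisfies
$$h(u)\le u^2\mathbf 1\{u>t_J\}\quad(u\ge0),\qquad u^2\le(1+\varepsilon)^2h(u)+t_J^2\quad(0\le u\le b).\tag{1}$$

Given $w\in\mathcal W$, start at $\theta=0$ and run phases $j=0,\dots,J$. In terms of the current $\theta$, write
$$r_i=r(\langle w,x_i\rangle,y_i),\qquad\hat r_i=r(\langle g_\theta,x_i\rangle,y_i),\qquad U=\{i\in[N]:\hat r_i>2\varepsilon t_j\}.$$
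In phase $j$, repeatedly make the first applicable move:

- **(a)** If at least $q_jN$ indices $i\notin U$ have $r_i>t_j$, choose one uniformly and make a correction of size $(1-2\varepsilon)t_j$ at $x_i$.
- **(b)** If more than $\eta|U|$ indices $i\in U$ have $|r_i-\hat r_i|>\varepsilon t_j$, choose one uniformly and make a correction of size $\varepsilon t_j$ at $x_i$.
- **(c)** Record $A_j=\{i\in U:\hat r_i>(1-\varepsilon)t_j\}$ and end the phase.

These corrections are valid because $r$ is $1$-Lipschitz. If $Q$ is the sum of their squared sizes, then
$$Q+\Delta_\theta(w)\le M.\tag{2}$$
In particular, the procedure terminates. Its *transcript* lists the type of each move, and the index and sign of each correction. Together with $Z$, the transcript determines every $\theta$, $U$ and $A_j$, without reference to $w$.

Now define a reference process that does not know $w$. It chooses the type and the sign uniformly. It chooses the index uniformly from $[N]$ for type (a), and from $U$ for type (b), aborting in the latter case if $U$ is empty. Let $\Pi_j$ be the resulting subprobability measure on transcripts through the end of phase $j$.

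Assign the costs $\ln(6/q_j)$, $\ln(6/\eta)$ and $\ln3$ to the three types of moves, and let $\kappa_j$ be the total cost through phase $j$. Each cost bounds the log-likelihood ratio of the move against the reference process. Hence, for every nonnegative function $F$ of the transcript through phase $j$,
$$\mathbb E_w[Fe^{-\kappa_j}]\le\int F\,d\Pi_j,\tag{3}$$
where $\mathbb E_w$ averages over the choices of the procedure for $w$.

**Lemma B.1.** *Let $F\ge0$ be a function of $(Z,I)$ and a complete transcript, with $\mathbb E\int F\,d\Pi_J\le1$. With probability at least $1-\delta$, every $w\in\mathcal W$ has a run of its procedure for which $\ln F\le\kappa_J+\ln(2/\delta)$ and*
$$\sqrt{P_Zh(r)}\le\sqrt{P_Sh\Big(\frac r{1-2\varepsilon}\Big)}+\sqrt{\frac Vn}+\frac{\sqrt{8\eta K}}{\varepsilon}\sqrt{P_Zr^2}+\Big(\sum_{j:\,q_j>1/N}\omega_jq_j\Big)^{1/2}.\tag{4}$$
*Here $r$ stands for $r(\langle w,x\rangle,y)$, and $V$ is defined by*
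$$(1-\varepsilon)V=Q\Big[\frac{\ln(6N)}{(1-2\varepsilon)^2}+\frac{\ln(6/\eta)}{\varepsilon^2}\Big]+\sum_{j:\,A_j\ne\emptyset}\omega_j\ln\frac{2\cdot6^{j+1}}{\varepsilon\delta}.\tag{5}$$

*Proof.* For a fixed $A\subset[N]$, put $\mu=|A|/K$ and $s(A)=\big(\sqrt\mu-\sqrt{|A\cap I|}\big)_+$. Chernoff's bound holds for sampling without replacement [24], so for $0\le z\le\mu$,
$$\Pr(|A\cap I|\le z)\le e^{-(\mu-z+z\ln(z/\mu))}\le e^{-(\sqrt\mu-\sqrt z)^2}.$$
Thus $\Pr(s(A)>u)\le e^{-u^2}$, and $\mathbb Ee^{(1-\varepsilon)s(A)^2}\le1/\varepsilon$. The measures $\Pi_j$ do not depend on $I$. By Markov's inequality, with probability at least $1-\delta$,
$$\int F\,d\Pi_J+\sum_j\frac{\varepsilon}{2^{j+1}}\int e^{(1-\varepsilon)s(A_j)^2}\,d\Pi_j\le\frac2\delta.$$
On this event, (3) shows that each $w$ has a run with
$$Fe^{-\kappa_J}+\sum_j\frac{\varepsilon}{2^{j+1}}e^{(1-\varepsilon)s(A_j)^2-\kappa_j}\le\frac2\delta.$$
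This gives the claim about $F$, and also $(1-\varepsilon)s(A_j)^2\le\kappa_j+\ln(2^{j+2}/(\varepsilon\delta))$ for every $j$.

Multiply the last inequality by $\omega_j$ and sum over the $j$ with $A_j\neq\emptyset$; the other $j$ have $s(A_j)=0$. The moves of type (c) contribute $(j+1)\ln3$ to $\kappa_j$. The cost of a correction in phase $l$ receives total weight at most $\sum_{j\ge l}\omega_j\le t_l^2$, and $t_l^2$ equals its squared size divided by $(1-2\varepsilon)^2$ or by $\varepsilon^2$. It follows that
$$\sum_j\omega_js(A_j)^2\le V.$$

Consider the end of phase $j$. Call $i\in U$ *accurate* if $|r_i-\hat r_i|\le\varepsilon t_j$. At most $\eta|U|$ indices of $U$ are inaccurate, and accurate indices have $r_i>\varepsilon t_j$. So $|U|\le2u_j$, where $u_j=\#\{i:r_i>\varepsilon t_j\}$. The number $o_j$ of indices outside $U$ with $r_i>t_j$ is less than $q_jN$, and is therefore zero when $q_j=1/N$.

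An accurate index with $r_i>t_j$ belongs to $A_j$, and an accurate index in $A_j$ has $r_i>(1-2\varepsilon)t_j$. Therefore
$$\#\{i:r_i>t_j\}\le|A_j|+2\eta u_j+o_j,\qquad|A_j\cap I|\le\#\{i\in I:r_i>(1-2\varepsilon)t_j\}+2\eta u_j.$$
Together these give
$$\sqrt{\#\{i:r_i>t_j\}/K}\le\sqrt{\#\{i\in I:r_i>(1-2\varepsilon)t_j\}}+s(A_j)+\sqrt{8\eta u_j}+\sqrt{o_j/K}.$$
Apply the triangle inequality in $\ell_2$ with weights $\omega_j/n$. Since $\sum_j\omega_ju_j\le NP_Zr^2/\varepsilon^2$ by (1), we obtain (4). ∎

**Lemma B.2.** *Let $\varphi_w$ be functions of an example with values in $[0,b^2]$, and let $\beta(w,S)\in[0,\infty]$. Suppose that with probability at least $1-\delta/2$, all $w$ satisfy $\sqrt{P_Z\varphi_w}\le\beta(w,S)$. Then with probability at least $1-\delta$, all $w$ satisfy*
$$\sqrt{P\varphi_w}\le\sqrt{\tfrac K{K-1}}\,\beta(w,S)+b\sqrt{\tfrac2{N-n}}.$$

*Proof.* Given $S$, fix a violating $w$ if there is one. Let $P'$ average over the other $N-n$ examples. Then
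$$\mathbb E\big(\sqrt{P'\varphi_w}-\sqrt{P\varphi_w}\big)^2\le\frac{\operatorname{Var}(P'\varphi_w)}{P\varphi_w}\le\frac{b^2}{N-n}.$$
Also $P'\varphi_w\le\frac K{K-1}P_Z\varphi_w$. So the hypothesis fails for $w$ with conditional probability at least $1/2$. ∎

### B.2 The optimistic rate (Theorem 3.1)

We may assume that $\varepsilon$ is small. Take $r=\min\{\sqrt\ell,b\}$, $K=\lceil1/\varepsilon\rceil$, $\eta=\varepsilon^4/(8K)$, $q_j=1/N$ and $F=1$. Choose $J$ with $t_J\le b/\sqrt n$, and apply Lemma B.1 with confidence parameter $\delta/2$.

Since $Q\le M$, and $\omega_j\le b^2(1+\varepsilon)^{-2j}$, (5) gives
$$V\le(1+O(\varepsilon))M\ln n+C_\varepsilon\big(M+b^2\ln(2/\delta)\big).$$
By (1) and (4),
$$\sqrt{P_Zr^2}\le(1+\varepsilon)\Big[\frac{\sqrt{L_S(w)}}{1-2\varepsilon}+\sqrt{V/n}+\varepsilon\sqrt{P_Zr^2}\Big]+\frac b{\sqrt n}.$$
Move the term in $P_Zr^2$ to the left, apply Lemma B.2 with $\varphi_w=r^2$, and rescale $\varepsilon$. ∎

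### B.3 The lower bound (Proposition 3.2)

Let $k=\lfloor n/\ln^2n\rfloor$ and $u=(\ln n-3\ln\ln n)/n$. The covariate is a standard basis vector of $\mathbb R^{k+n^3}$. Each of the first $k$ vectors has probability $u$ and label $0$. The remaining probability is spread uniformly over the other $n^3$ vectors, where the label is an independent uniform element of $\{\pm a\}$. Thus $f^*=0$, $\sigma^2=a^2(1-ku)\to a^2$, and $L_{\mathcal D}(w)=\sigma^2+P\langle w,x\rangle^2$.

With probability tending to one, no vector of the second group is sampled twice. The minimal-norm interpolator $\hat w$ then stores each observed label in its own coordinate. So $\|\hat w\|_2^2=n\sigma^2+O_P(\sqrt n)$ and $L_{\mathcal D}(\hat w)\le\sigma^2+n^{-2}$.

The expected number of unsampled vectors in the first group is $k(1-u)^n\sim\ln n$. The corresponding indicators are negatively correlated. By Chebyshev's inequality, some such vector $e$ is unsampled with probability tending to one.

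Take $c^2=n(\sigma^2+\gamma_n)-\|\hat w\|_2^2=(1-o_P(1))n\gamma_n$. Then $\hat w+ce$ is an interpolator in the required ball, with risk at least $\sigma^2+c^2u$. ∎

## C Proofs for Section 4

In Setting B, the fourth moments of $y$ and $\xi$ are bounded by an absolute constant, and $M\le n(1+\gamma)$.

### C.1 Large predictions (Proposition 4.2)

It suffices to prove the claim for small $\varepsilon$, with threshold $2T$ and with $O(\sqrt\varepsilon)$ in place of $\varepsilon$. We choose $T\ge2$ large in terms of $(\varepsilon,\delta)$, and then $n$ large. Constants in $O(\cdot)$ are absolute, while $C$ may depend on $\varepsilon,\delta,T$.

If $M\le T^2$, the claim follows from Lemma 2.2(i). Otherwise use Appendix B.1 with
$$b=\sqrt M,\quad r(u,y)=\min\{|u|,b\},\quad K=\lceil\varepsilon^{-2}\rceil+1,\quad\eta=T^{-4},\quad q_j=\max\{1/N,t_j^{-4}\}.$$
Let $J$ be the last index with $t_J\ge T$, so that $t_J<2T$.

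Since $r$ ignores the labels, $\Pi_J$ and the final state $\theta$ of each transcript depend on $Z$ only through its covariates. By Lemma 2.3, we may therefore take $F=e^{G_\theta}$ in Lemma B.1. With probability at least $1-\delta/2$, the conclusion of that lemma holds with confidence parameter $\delta/6$, and also
$$\sum_{i\in I}\xi_i^2\ge n\sigma^2-C\sqrt n,\qquad P_Sy^4=O(1/\delta).$$
Work on this event. Fix an interpolator $w$ and the run supplied by Lemma B.1.

*Step 1: the corrections spend only the spare budget.* By (2) and Lemma 2.3,
$$M-Q\ge\Delta_\theta(w)\ge n\sigma^2-2\kappa_J-C\sqrt n.$$
A correction in phase $j$ has size $s\ge\varepsilon t_j$ and cost at most $\ln(6t_j^4)$. The function $\ln(6t^4)/t^2$ decreases for $t\ge2$, so this cost is at most $s^2\ln(6T^4)/(\varepsilon T)^2$. For large $T$, that is at most $\varepsilon s^2/2$. The moves of type (c) cost $(J+1)\ln3\le C\sqrt M$ in total. Hence
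$$(1-\varepsilon)Q\le n\gamma+C\sqrt n\,(1+\gamma).\tag{6}$$

*Step 2: bounding $V$.* Until the first correction, $g_\theta=0$ and $U$ is empty. The first correction is therefore of type (a), and $A_j\ne\emptyset$ implies $t_j\le2\sqrt Q$. For such $j$ we have $\omega_j\le2\sqrt Q\,t_j$. So the last sum in (5) is at most $C\sqrt{QM}$, which is at most $\varepsilon M+C'Q$ for another such constant $C'$. For large $n$, (5) and (6) give
$$V/n\le(1+O(\varepsilon))\gamma\ln n+O(\varepsilon).$$

*Step 3: the other terms of (4).* On the sample, $r=|y|$. By (1),
$$P_Sh\big(r/(1-2\varepsilon)\big)\le4P_S\big[y^2\mathbf 1\{|y|>T/2\}\big]\le16P_Sy^4/T^2.$$
The sum in the last term of (4) is at most $\sum_{j\le J}t_j^{-2}=O(1/(\varepsilon T^2))$. Both quantities are at most $\varepsilon$ for large $T$. Again by (1), the third term of (4) is at most
$$\frac{\sqrt{8K}}{\varepsilon T^2}\Big((1+\varepsilon)\sqrt{P_Zh(r)}+2T\Big)\le\varepsilon\sqrt{P_Zh(r)}+\varepsilon$$
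for large $T$.

Thus every interpolator satisfies
$$\sqrt{P_Zh(r)}\le(1+O(\varepsilon))\sqrt{\gamma\ln n}+O(\sqrt\varepsilon).$$
Since $b\sqrt{2/(N-n)}\le\varepsilon\sqrt{2(1+\gamma)}$, Lemma B.2 gives a bound of the same form for $\sqrt{Ph(r)}$ with probability at least $1-\delta$. Squaring,
$$Ph(r)\le(1+O(\sqrt\varepsilon))\gamma\ln n+O(\sqrt\varepsilon).$$
Finally, $(\langle w,x\rangle^2-4T^2)_+\le(1+\varepsilon)^2h(r)$ by (1). ∎

### C.2 Moderate errors (Proposition 4.3)

If $\gamma\ge1$, any $C\ge T^2$ works, so assume $\gamma<1$. By Proposition 4.2, for large $n$, with probability at least $1-\delta/2$ all interpolators satisfy $P\langle w,x\rangle^2\le\sqrt n$.

Let $\mathcal B$ be the event that some interpolator with this property violates the claim. Suppose, for a contradiction, that $\Pr(\mathcal B)>\delta/2$, and select such an interpolator $w=w(S)$ measurably on $\mathcal B$. Below, constants in $O(\cdot)$ may depend on $T,\varepsilon,\delta$.

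Fix a small $\rho_0>0$, to be chosen later. Put $m=\lceil\rho_0n\rceil$, $N=n+m$ and $\rho=m/N$. Draw $N$ independent examples $Z$, and an independent uniform vector $\beta\in\{0,1\}^N$ with $m$ ones. Let $S$ consist of the examples with $\beta_i=0$, and call the others *fresh*. As in [22], we will track the information revealed about $\beta$.

**For the rest of this proof, $\mathbb E$ and $\Pr$ are conditional on $\mathcal B$.** This conditioning has density at most $2/\delta$. The fresh examples still have law $\mathcal D$ and are independent of $w$.

We apply Lemma 2.2(iii) to the conditional means of $w$, along a filtration with two stages.

*Stage 1: revealing the labels.* Let $\mathcal F_i$ be generated by all the covariates and by $y_1,\dots,y_i$. Set
$$\Gamma_i=\big\langle\mathbb E[w\mid\mathcal F_i]-\mathbb E[w\mid\mathcal F_{i-1}],\,x_i\big\rangle,\qquad\mu_i=\mathbb E[\xi_i\mid\mathcal F_{i-1}].$$
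By the tower property,
$$\mathbb E\Gamma_i\xi_i=\mathbb E\langle w,x_i\rangle\xi_i-\mathbb E\langle w,x_i\rangle\mu_i.$$

Conditioning on $\mathcal B$ changes the mean of a random variable by at most $\sqrt{2/\delta}$ times its standard deviation. On the sample $\langle w,x_i\rangle=y_i$, and at fresh examples $\langle w,x_i\rangle\xi_i$ has mean zero. Therefore
$$\sum_i\mathbb E\langle w,x_i\rangle\xi_i=n\sigma^2+O(\sqrt n),\qquad\sum_i\mathbb E\xi_i^2=N\sigma^2+O(\sqrt n).$$

By sub-Gaussianity and the variational formula for relative entropy, $\mu_i^2/2$ is at most the relative entropy of the law of $y_i$ given $\mathcal F_{i-1}$ with respect to $\mathcal D(\cdot\mid x_i)$. The chain rule then gives $\sum_i\mathbb E\mu_i^2\le2\ln(2/\delta)$. Also $\sum_i\mathbb E\langle w,x_i\rangle^2=O(n^{3/2})$, by the choice of $w$. By Cauchy–Schwarz, $\sum_i\mathbb E\langle w,x_i\rangle\mu_i=O(n^{3/4})$.

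Using $\Gamma_i^2\ge2c\,\Gamma_i\xi_i-c^2\xi_i^2$ with $c=n/N$, we conclude that
$$\sum_i\mathbb E\Gamma_i^2\ge\frac{n^2}N\sigma^2-O(n^{3/4})\ge(n-m)\sigma^2-O(n^{3/4}).\tag{7}$$

*Stage 2: revealing the residuals.* Let $e_i=\langle w,x_i\rangle-y_i$. Fix a finite grid $\mathcal V\subset[-T,T]$ that contains $0$ and $\pm T$ and has mesh at most $\varepsilon/(8T)$. Let $v_i$ be $e_i$ rounded toward zero in $\mathcal V$. Then $v_i^2\ge\min\{e_i^2,T^2\}-\varepsilon/4$, and $v_i=0$ when $\beta_i=0$.

Let $\mathcal G_i$ be generated by $Z$ and $(\beta_l,v_l)_{l\le i}$, so that $\mathcal G_0=\mathcal F_N$. Put
$$a_i=\mathbb E[e_i\mid\mathcal G_i],\qquad\pi_i=\Pr(\beta_i=1\mid\mathcal G_{i-1}).$$
At step $i$, the increment of the conditional mean of $w$, evaluated at $x_i$, is $\Gamma_i'=a_i-\mathbb E[a_i\mid\mathcal G_{i-1}]$.

Because we round toward zero, $|a_i|\ge|v_i|$. Because $w$ interpolates, $a_i=a_i\beta_i$. Cauchy–Schwarz now gives
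$$\mathbb E[\Gamma_i'^2\mid\mathcal G_{i-1}]\ge(1-\pi_i)\,\mathbb E[a_i^2\mid\mathcal G_{i-1}]\ge(1-\pi_i)\,\mathbb E[v_i^2\mid\mathcal G_{i-1}]\ge\mathbb E[v_i^2\mid\mathcal G_{i-1}]-T^2\pi_i^2.$$
Write $\bar L=\mathbb E\,P\min\{(\langle w,x\rangle-y)^2,T^2\}$. Since the $m$ fresh examples are independent of $w$,
$$\sum_i\mathbb E\Gamma_i'^2\ge m(\bar L-\varepsilon/4)-T^2\sum_i\mathbb E\pi_i^2.\tag{8}$$

*The fresh examples are hard to predict.* Compare the law of $(Z,\beta,v)$ with the following reference law. The examples have law $\mathcal D^N$, the $\beta_i$ are independent Bernoulli$(\rho)$ variables, and $v_i$ is uniform on $\mathcal V$ if $\beta_i=1$ and zero otherwise.

A Binomial$(N,\rho)$ variable equals $m$ with probability at least $1/(N+1)$. So the density with respect to the reference law is at most $(2/\delta)(N+1)|\mathcal V|^m$. Writing $\mathrm{kl}$ for binary relative entropy, the chain rule gives
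$$\sum_i\mathbb E\,\mathrm{kl}(\pi_i\|\rho)\le m\ln|\mathcal V|+O(\ln n).$$

Since $\mathrm{kl}(\pi\|\rho)\ge\pi(\ln(\pi/\rho)-1)$, splitting at $\pi=\sqrt\rho$ shows that, for $\rho<e^{-2}$,
$$\pi^2\le\sqrt\rho\,\pi+\frac{\mathrm{kl}(\pi\|\rho)}{\frac12\ln(1/\rho)-1}.$$
Also $\sum_i\mathbb E\pi_i=m$. We may therefore choose $\rho_0=\rho_0(T,\varepsilon)$ so that $T^2\sum_i\mathbb E\pi_i^2\le\varepsilon m/4$ for large $n$.

*Conclusion.* By Lemma 2.2(iii), the left sides of (7) and (8) sum to at most $M\le n\sigma^2+n\gamma$. Hence
$$\bar L\le\sigma^2+\gamma/\rho_0+\varepsilon/2+O(n^{-1/4}).$$
With $C=\max\{T^2,1/\rho_0\}$ and $n$ large, this contradicts the choice of $w$. ∎

### C.3 The main bound (Theorem 4.1 and Corollary 4.4)

**Proof of Theorem 4.1.** Let $T_1$ be the threshold given by Proposition 4.2 for $(\varepsilon,\delta/2)$. Since $P(y^2-T_2^2)_+\le Py^4/T_2^2$, we can choose $T_2=T_2(\varepsilon)\ge1$ with $(1+1/\varepsilon)P(y^2-T_2^2)_+\le\varepsilon$. Set $T^2=(1+\varepsilon)T_1^2+(1+1/\varepsilon)T_2^2$.

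From $(u-y)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)y^2$ we get
$$(u-y)^2\le\min\{(u-y)^2,T^2\}+(1+\varepsilon)(u^2-T_1^2)_++(1+1/\varepsilon)(y^2-T_2^2)_+.$$
Put $u=\langle w,x\rangle$ and apply both propositions. With probability at least $1-\delta$, all interpolators satisfy
$$L_{\mathcal D}(w)\le\sigma^2+C\gamma+(1+\varepsilon)^2\gamma\ln n+4\varepsilon.$$
For large $n$ we have $C\le\varepsilon\ln n$. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Corollary 4.4.** Assume $\tau>0$. Append to $x$ an independent uniform standard basis vector of $\mathbb R^k$. This does not change the Bayes risk. On $\mathcal W\times\{v\in\mathbb R^k:\|v\|_2^2\le n\tau\}$, use the potential
$$\frac{\Phi(w)}\lambda+\frac{\|v\|_2^2}{1-\lambda},\qquad\lambda=\frac{\sqrt M}{\sqrt M+\sqrt{n\tau}}.$$
The quadratic form $s^2/\lambda+t^2/(1-\lambda)-(s+t)^2$ is nonnegative, so the enlarged class has budget $(\sqrt M+\sqrt{n\tau})^2$.

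With probability at least $1-n^2/k$, the appended vectors in the sample are distinct. Each $w$ with $L_S(w)\le\tau$ then extends to an interpolator $(w,v)$ in the enlarged class, by storing its residuals in $v$. The square roots of the two risks differ by at most $\sqrt{n\tau/k}$. Apply Theorem 4.1 with $(\varepsilon/2,\delta/2)$, and take $k$ large. ∎

### C.4 Basis pursuit (Theorem 4.5)

Let $X$ be the design matrix, with columns $X^{(1)},\dots,X^{(p)}$, and let $\xi\in\mathbb R^n$ now denote the noise vector. Two uncorrelated centered signs are independent. So the columns are uniform on $\{\pm1\}^n$ and pairwise independent, and $X$ is independent of $\xi$. Also $\|\xi\|_2^2=n\sigma^2+O_P(\sqrt n)$.

*Upper bound on the minimal norm.* By the assumptions on $p$, we can choose $\zeta=o(1/\ln n)$ with
$$\zeta\gg\sqrt{\ln n/\ln p}+(\ln p)/n.$$
Condition on $\xi$, and put
$$\Lambda=(1-\zeta)\ln p,\qquad B=\|\xi\|_2/\sqrt{2\Lambda},\qquad a=\xi/B.$$
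Then $\|a\|_2^2=2\Lambda$, $\|a\|_\infty=o_P(1)$ and $\sum_ia_i^4=O_P(\Lambda^2/n)$. We may assume $\|a\|_\infty\le1/2$.

Let $\nu$ be the product measure on $\{\pm1\}^n$ with mean $a$. Its density with respect to the uniform measure is $H(v)=\prod_i(1+a_iv_i)$. Under $\nu$, the mean of $\ln H$ is at most $\sum_i(a_i^2/2+a_i^4)$. Since $\sum_i\operatorname{artanh}(a_i)^2\le4\Lambda$, Hoeffding's inequality shows that $\ln H$ exceeds its mean by $4\sqrt{\Lambda\ln n}$ with probability at most $n^{-2}$. By the choice of $\zeta$, with probability tending to one over $\xi$,
$$\nu(H>p/n^4)\le n^{-2}.$$

Let $\tilde H=H\mathbf 1\{H\le p/n^4\}$, and define $u\in\mathbb R^p$ by $u_k=(B/p)\tilde H(X^{(k)})$. Then
$$\mathbb E\|u\|_1\le B,\qquad|\mathbb E(Xu)_i-\xi_i|\le B/n^2.$$
By pairwise independence, $\|u\|_1$ and each $(Xu)_i$ have variance at most $B^2\,\mathbb E\tilde H^2/p\le B^2/n^4$. Thus $\|u\|_1\le B(1+O_P(n^{-2}))$ and $\|\xi-Xu\|_2=O_P(Bn^{-3/2})$.

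Since $\mathbb E\|XX^{\mathsf T}/p-I_n\|_F^2\le n^2/p\to0$, we have $XX^{\mathsf T}\succeq\frac p2I_n$ with probability tending to one. The minimal Euclidean solution of $Xu'=\xi-Xu$ then satisfies
$$\|u'\|_1\le\sqrt p\,\|u'\|_2\le\sqrt2\,\|\xi-Xu\|_2.$$
So $w^*+u+u'$ is an interpolator of norm at most $(1+o_P(1/\ln n))\,\sigma\sqrt{n/(2\ln p)}$.

*Lower bound on the minimal norm.* By Hoeffding's inequality, $\|X^{\mathsf T}\xi\|_\infty\le\|\xi\|_2\sqrt{2\ln(2pn)}$ with probability at least $1-1/n$. Every interpolator satisfies $\|\xi\|_2^2=\langle X^{\mathsf T}\xi,w-w^*\rangle$, and hence
$$\|w\|_1\ge\frac{\|\xi\|_2}{\sqrt{2\ln(2pn)}}-\|w^*\|_1.$$
This matches the upper bound to the stated precision.

*Part (i).* There are deterministic radii $B_n$ with $\Pr(\alpha_n\|\hat w\|_1\le B_n)\to1$ and $2B_n^2\ln(2p)/n=\sigma^2+o(1/\ln n)$. Apply Theorem 4.1 to the $\ell_1$ ball of radius $B_n$.

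*Part (ii).* The same argument gives the upper bound $O(\ln n)$. For the lower bound we use the following result [23, Theorem 3.1].

> There is $c>0$ with the following property. Suppose $\min\{k,d-k\}\ge12\log_2d$, and keep each row of the $2^d\times2^d$ Walsh–Hadamard matrix independently with a common probability at most $c\,2^{k-d}k(d-k)$. Then, with probability tending to one, the kernel of the resulting matrix contains a nonzero $2^k$-sparse vector.

Take the least $k$ with $c\,2^kk(d-k)\ge2n$. Since $n\ge d^{14}$ and $\ln^3n\ll d$, we have $2^k\asymp n/(d\ln n)$, and the condition on $k$ holds for large $n$. Our set of at most $n$ sampled rows can be coupled to lie, with probability tending to one, inside a Bernoulli set of expected size $2n$.

So some nonzero function with at most $2^k$ Walsh coefficients vanishes on the sample. Multiplying it by a suitable parity, we may assume that its constant coefficient is zero. Scale its coefficient vector $v$ so that $\|v\|_1=(\alpha-1)\|\hat w\|_1$.

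Both $\hat w+v$ and $\hat w-v$ are interpolators in the required ball. The excess risk of $w$ is $\|w-w^*\|_2^2$, so one of the two has excess risk at least
$$\|v\|_2^2\ge2^{-k}\|v\|_1^2\ge c'(\alpha-1)^2\sigma^2\ln n,$$
where $c'>0$ is an absolute constant. ∎
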